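# Row-Wise Subgradient Bounds and the Jacobian Complexity of Sparse Convex Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how sparsity of the subgradient-Jacobian reduces the information needed to solve $m$ convex inequalities in the cube $[-1,1]^n$. Suppose that the solution set contains a ball of radius $r\le 1$ centered in the cube, and that the $i$-th function depends on $d_i$ variables. We give a deterministic simultaneous algorithm that violates the $i$-th inequality at no more than $61d_i\ln(2m/r)$ of its iterates. This holds for all $i$ at once, however the constraints overlap.

We then determine how many Jacobian evaluations are needed to reduce the largest violation of a consistent system to $\varepsilon$, when the functions are 1-Lipschitz in the maximum norm and have at most $d$ variables each. For fixed $d\ge3$, and $m$ bounded by a suitable power of $1/\varepsilon$, the answer is $\varepsilon^{-(1-1/d)+o(1)}$. It becomes $\varepsilon^{-(1-2/d)+o(1)}$ if every variable occurs in at most $s$ constraints, for any fixed $s\ge 3$. The lower bounds hold for randomized algorithms. Only oracle calls are counted, and each iteration solves an auxiliary convex program.

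## 1 Introduction

Given convex functions $f_1,f_2,\dots,f_m:R^n\to R$, the *convex feasibility problem* (CFP) asks for a point of

$$Q=\{x\in R^n\mid f_i(x)\le 0,\ i=1,2,\dots,m\}.\tag{1}$$

At each iterate, a simultaneous subgradient algorithm obtains the value and one subgradient of every $f_i$. These subgradients are the rows of a generalized Jacobian, so we call this operation a *Jacobian evaluation*. Our aim is to find out how much the sparsity of that matrix can save.

The question comes from Segal and Censor [14], who carried the component averaging method of [1] over to nonlinear constraints. Their steps become longer when the columns of the Jacobian have few nonzero entries. They proved convergence, and left the rate of convergence, and with it the expected acceleration, for future study. Consider consistent problems in $[-1,1]^n$ with 1-Lipschitz functions and at most $s$ nonzero entries per column. Summing their Fejér inequality shows that $O(sn/\varepsilon^2)$ evaluations bring all violations below $\varepsilon$. Cutting-plane methods, which ignore sparsity, need $O(n\log(n/\varepsilon))$. Both bounds grow with the size of the system.

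Our first result is that the constraints can be decoupled. If $Q$ contains a ball of radius $r\le1$ centered in the cube, and $f_i$ depends on $d_i$ variables, then our algorithm finds a point of $Q$ after using at most

$$61\,d_i\ln(2m/r)\tag{2}$$

subgradients of $f_i$, *for every $i$ simultaneously* (Theorem 6). A single convex set in $d_i$ variables already needs $\Omega(d_i\log(1/r))$ separating hyperplanes [12]. Thus the other constraints cost only an additional $\ln m$ in the logarithmic factor. A similar bound holds when the sparsity pattern is unknown and $d_i$ counts only the columns in which row $i$ has actually been nonzero at the iterates (Theorem 7).

Averaging the iterates then solves consistent problems, with at most $d$ variables per constraint and functions that are 1-Lipschitz in the maximum norm, in $O(d\,\varepsilon^{-1}\log(m/\varepsilon))$ Jacobian evaluations (Corollary 9). Neither $n$ nor $s$ appears in this bound.

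Our second result gives the exact exponents for this class (Theorems 11 and 15). Fix $d\ge3$ and allow $m\le\varepsilon^{-C}$, where $C$ is a sufficiently large constant depending on $d$. The optimal worst-case number of Jacobian evaluations is

$$\begin{cases}\varepsilon^{-(1-1/d)+o(1)},&\text{if the columns are unrestricted,}\\[2pt] \varepsilon^{-(1-2/d)+o(1)},&\text{if each column has at most } s \text{ nonzero entries, } s\ge3\text{ fixed.}\end{cases}\tag{3}$$

Sparse columns therefore do permit an acceleration, and its worst-case size is $\varepsilon^{-1/d+o(1)}$.

These results concern information only. An iteration of our algorithm is much more expensive than a projection step, and we report no experiments. We also leave open the exact exponent when $s$ is a small power of $1/\varepsilon$.

### 1.1 Oracle complexity: Earlier work and origins of the tools

For one convex set without structure, cutting-plane methods attain the optimal number of oracle calls; see [12, 16] and, for fast implementations, [8, 17]. The closest work on sparse problems is by Dong, Jiang, Lee, Padmanabhan and Ye [4]. They minimize a sum of convex functions of $d_i$ variables each with a *total* of $\sum_i d_i$ subgradients, up to a logarithmic factor. Ghadiri et al. [6] bound a weighted total, with weights fixed in advance. A bound on a total lets a few constraints absorb most of the calls, which the averaging argument cannot afford. The row-wise bound (2) excludes this. For explicitly given linear inequalities in a cube, a rate of order $1/\varepsilon$, up to logarithms, follows from Sherman's work [15].

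Our algorithm combines the method of inscribed ellipsoids of Tarasov, Khachiyan and Erlikh [16] with multiplicative reweighting of violated constraints, as in Clarkson [2]. Lemma 2 adapts the volume inequality behind that method (see Khachiyan [9]) to a form that can be summed over the constraints. Section 5 uses Dudley's approximation of convex bodies [5] and a grouping device in the spirit of Curtis, Powell and Reid [3].

Lower bounds on rounds of convex optimization go back to Nemirovski [11], who hid directions in a space of high dimension. Our functions have few variables, so we hide a pointer-chasing problem (see, e.g., [13]) and protect it by Massey's secret sharing scheme [10].

## 2 Inscribed ellipsoids with a prescribed center

Throughout, $\|\cdot\|$ is the Euclidean norm and $U$ is the Euclidean unit ball.

**Definition 1** *An ellipsoid in $R^d$ with center $c$ is a set $E=c+BU$, where $B$ is symmetric and positive semidefinite. Its size is $\psi(E):=(\det B)^{1/(2d)}$.*

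Ellipsoids belonging to different constraints will have to be centered at coordinates of one common point. For this reason the next lemma prescribes the center.

**Lemma 2** *Let $E,E'\subseteq R^d$ be ellipsoids with centers $c,c'$. The convex hull of $E\cup E'$ contains an ellipsoid $E''$ with center $(c+c')/2$ such that*

*(i) $2\psi(E'')\ge\psi(E)+\psi(E')$;*

*(ii) if $c\notin E'$, then $2\psi(E'')\ge\psi(E)+\left(1+\frac1{60d}\right)\psi(E')$.*

**Proof.** Translate so that $E=-v+BU$ and $E'=v+B'U$. The support function $\sigma$ of the convex hull satisfies

$$\sigma(u)+\langle v,u\rangle\ge\|Bu\|,\qquad \sigma(u)-\langle v,u\rangle\ge\|B'u\|.\tag{4}$$

Adding these inequalities shows that the hull contains $C_1U$, where $C_1=(B+B')/2$. By concavity of $\det^{1/d}$,

$$2\psi(C_1U)^2\ge\psi(E)^2+\psi(E')^2.\tag{5}$$

This proves (i), and also (ii) when $\psi(E')=0$.

For the remaining case of (ii), note that a linear change of variables multiplies all sizes by the same number. We may thus assume $B'=I$. Then $\|v\|\ge1/2$. Multiplying the inequalities (4) gives

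$$\sigma(u)^2\ge\langle v,u\rangle^2+\|Bu\|\,\|u\|\ge\langle u,(B+vv^T)u\rangle,$$

so the hull also contains $C_2U$, where $C_2=(B+vv^T)^{1/2}$.

We have $(1+\beta)^2/4\ge\beta$ for all $\beta\ge0$, and $(1+\beta)^2/4\ge9\beta/8$ for $\beta\ge2$. Hence, if $B$ has an eigenvalue at least 2, then $\det C_1^2\ge\frac98\det B$. Otherwise $\det C_2^2\ge(1+\|v\|^2/2)\det B\ge\frac98\det B$.

Let $E''$ be whichever of $C_1U$ and $C_2U$ has the larger size, and put $a=\psi(E)$. Then

$$\psi(E'')^2\ge(9/8)^{1/(2d)}a\ge\Big(1+\frac1{17d}\Big)a .$$

Together with (5), this gives

$$4\psi(E'')^2\ge(a+1)^2+\frac{2a}{17d}.\tag{6}$$

Let $\theta=1/(60d)$. If $a\ge1/2$, then $2\theta(a+1)+\theta^2\le(6\theta+2\theta^2)a\le 2a/(17d)$, and (6) yields $2\psi(E'')\ge a+1+\theta$. If $a<1/2$, then (5) yields

$$2\psi(E'')-a\ge\sqrt{2a^2+2}-a\ge\sqrt{5/2}-1/2>1+\theta.\qquad\blacksquare$$

## 3 The algorithm

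We seek a point of $Q$ in a known compact convex set $X\subseteq[-1,1]^n$.

**Definition 3** *A nonempty set $S_i\subseteq\{1,2,\dots,n\}$ is a pattern of $f_i$ if $f_i(x)$ depends only on the subvector $x_{S_i}$. We write $d_i=|S_i|$. The column count $s$ is the largest number of patterns that contain a common index.*

Subgradients of $f_i$ vanish outside $S_i$, and we regard them as vectors in $R^{d_i}$. For each constraint, the algorithm keeps a polytope $P_i\subseteq R^{d_i}$ and a weight $w_i$. Let $\Xi(x)=\{i\mid f_i(x)>0\}$.

**Algorithm 4**

**Initialization:** $P_i^0=[-2,2]^{d_i}$ and $w_i^0=1$ for $i=1,2,\dots,m$.

**Iterative step:** Find a maximizer $(x^k,E_1^k,\dots,E_m^k)$ of

$$\Phi_k:=\max\Big\{\sum_{i=1}^m w_i^k\,\psi(E_i)\ \Big|\ x\in X,\ E_i\subseteq P_i^k\text{ is an ellipsoid with center }x_{S_i}\Big\}.\tag{7}$$

If $\Xi(x^k)=\emptyset$, stop. Otherwise choose a nonempty set $I_k\subseteq\Xi(x^k)$. For $i\in I_k$, take $t^i\in\partial f_i(x^k)$ and set

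$$P_i^{k+1}=\{z\in P_i^k\mid f_i(x^k)+\langle t^i,z-x^k_{S_i}\rangle\le0\},\qquad w_i^{k+1}=\Big(1+\frac1{60d_i}\Big)w_i^k.\tag{8}$$

The other polytopes and weights do not change.

The *fully simultaneous* version takes $I_k=\Xi(x^k)$. Problem (7) is a convex program in $x$ and the matrices $B_i$ of the ellipsoids. Indeed, $\det^{1/(2d_i)}$ is concave, and each inequality $\langle a,z\rangle\le\beta$ of $P_i^k$ imposes $\langle a,x_{S_i}\rangle+\|B_ia\|\le\beta$. As in [14], each constraint carries a seminorm supported on its pattern, namely $\|B_i^{-1}x_{S_i}\|$ when $B_i$ is invertible. Here the seminorms are chosen together with the iterate.

## 4 Convergence analysis

We use the following conditions.

(C1) The functions $f_i$ are convex, and $X\subseteq[-1,1]^n$ is compact and convex.

(C2) There are $x^*\in X$ and $0<r\le1$, not known to the algorithm, with $x^*+rU\subseteq Q$.

(C3) A pattern $S_i$ of every $f_i$ is known.

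Condition (C3) is removed in Theorem 7. By (C2) and the subgradient inequality, every $P_i^k$ contains the ball $x^*_{S_i}+rU$, whose size is $\sqrt r$. Thus the feasible set of (7) is nonempty and compact, and

$$\Phi_k\ge\sqrt r\,\sum_{i=1}^m w_i^k.\tag{9}$$

**Lemma 5** *Under Conditions (C1)–(C3), $\Phi_{k+1}\le\Phi_k$ at every step of Algorithm 4.*

**Proof.** Both $E_i^k$ and $E_i^{k+1}$ lie in $P_i^k$. For $i\in I_k$, the center $x^k_{S_i}$ violates the new inequality in (8), so it is outside $E_i^{k+1}$. Lemma 2 therefore gives, for every $i$, an ellipsoid $E_i''\subseteq P_i^k$ with center $\frac12(x^k+x^{k+1})_{S_i}$ and

$$2w_i^k\psi(E_i'')\ge w_i^k\psi(E_i^k)+w_i^{k+1}\psi(E_i^{k+1}).$$

These ellipsoids and the point $\frac12(x^k+x^{k+1})\in X$ are feasible in the program defining $\Phi_k$. Summing over $i$ gives $2\Phi_k\ge\Phi_k+\Phi_{k+1}$. ■

**Theorem 6** *Under Conditions (C1)–(C3), and for any choice of the sets $I_k$ and the subgradients, each index $i$ belongs to at most $61d_i\ln(2m/r)$ of the sets $I_k$. In particular, Algorithm 4 stops at a point of $X\cap Q$. In the fully simultaneous version, at most $61d_i\ln(2m/r)$ iterates violate the $i$-th constraint.*

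**Proof.** By Hadamard's inequality, an ellipsoid in $[-2,2]^{d_i}$ has size at most $\sqrt2$. Hence $\Phi_0\le\sqrt2\,m$. If $i$ has been chosen $N$ times, then (9) and Lemma 5 give

$$\Big(1+\frac1{60d_i}\Big)^N\le m\sqrt{2/r}\le\frac{2m}r .$$

Since $\ln(1+1/(60d_i))\ge1/(61d_i)$, the bound follows. ■

The motivation in [14] is a Jacobian that happens to be sparse at the iterates. The next theorem covers this situation without any global sparsity assumption.

**Theorem 7** *Under Conditions (C1) and (C2), there is a variant of Algorithm 4 that needs no patterns and has the following property. At any time, let $\hat d_i$ be the number of coordinates in which at least one subgradient of $f_i$ used so far is nonzero. If $i$ has been chosen at all, then it has been chosen at most $245\,\hat d_i\ln(6m\hat d_i/r)$ times.*

**Proof.** A *frame of dimension $D$* consists of a list of at most $D$ variables, a polytope in $R^D$ and a weight. It contributes one term to (7), whose ellipsoid is centered at the listed coordinates of $x$, padded with zeros. Initially there are no frames, and $\Phi_0=0$.

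When $i\in I_k$, the subgradient $t^i$ is nonzero by (C2). We proceed in one of three ways.

1. If $t^i$ is supported on the list of the newest frame of $i$, we update that frame by (8), with $D$ in place of $d_i$.
2. Otherwise, if the new variables fit into that frame, we append them to its list and change nothing else.
3. Otherwise, we open a frame that lists all variables seen so far for $i$. Its dimension $D$ is the least sufficient power of 2, its polytope is $[-2,2]^D$, and its weight is $1/D$. Older frames remain in (7) and are never updated again.

Take an optimal solution at step $k+1$ and discard the ellipsoids of the newly opened frames. Each of them contributed at most $\sqrt2/D$.

For a frame treated by rule 2, the polytope is invariant under reflection in the newly assigned coordinates. Apply Lemma 2(i) to its ellipsoid and the mirror image. We obtain an ellipsoid in the same polytope, of at least the same size, whose center has zeros in these coordinates.

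After these replacements the solution is feasible at step $k$. The proof of Lemma 5 now shows that $\Phi_{k+1}-\Phi_k$ is at most the sum of $\sqrt2/D$ over the newly opened frames. The dimensions of the frames of one constraint are distinct powers of 2, so $\Phi_k\le2\sqrt2\,m$ for all $k$.

Inequality (9) remains true with the sum taken over frames. Hence a frame of dimension $D$ is updated by rule 1 at most $61D\ln(3mD/r)$ times. The dimensions of the frames of $i$ are less than $2\hat d_i$, and their sum is less than $4\hat d_i$. Rules 2 and 3 are used at most $\hat d_i$ times. Adding these counts proves the theorem. ■

## 5 The number of Jacobian evaluations

**Definition 8** *A normalized problem is a CFP satisfying (C1) and (C3), with $d_i\le d$, with $X\cap Q\ne\emptyset$, and with*

$$|f_i(x)-f_i(y)|\le\|x-y\|_\infty\quad\text{for all }x,y\in R^n\text{ and all }i.\tag{10}$$

*An $\varepsilon$-solution is a point $x\in X$ with $\max_if_i(x)\le\varepsilon$. A Jacobian evaluation at a point $x\in R^n$ returns $f_i(x)$ and one element of $\partial f_i(x)$ for every $i$.*

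From now on, "1-Lipschitz" refers to (10). We stress that a Jacobian evaluation queries all functions at the *same* point.

**Corollary 9** *Let $0<\varepsilon\le2$ and $\omega>0$. If a normalized problem satisfies $f_i\le\omega$ on $X$ for all $i$, then an $\varepsilon$-solution can be found with at most*

$$T=\big\lceil122\,d\,\omega\,\varepsilon^{-1}\ln(4m/\varepsilon)\big\rceil$$

*Jacobian evaluations. The value $\omega=2$ is always admissible.*

**Proof.** The functions $f_i-\varepsilon/2$ satisfy (C2) with $r=\varepsilon/2$. Run the fully simultaneous algorithm on them for $T$ steps. If it stops, we are done. Otherwise, by Theorem 6, at most $61d\ln(4m/\varepsilon)$ iterates have $f_i>\varepsilon/2$. By convexity, the mean $\bar x$ of the iterates satisfies

$$f_i(\bar x)\le\frac\varepsilon2+\frac{61d\,\omega\ln(4m/\varepsilon)}T\le\varepsilon .$$

The last assertion follows from (10) and $X\cap Q\neq\emptyset$. ■

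To improve the exponent, we reduce $\omega$ by first learning a coarse model of every constraint. This is the only place where the column count enters the upper bounds. Constants in $O_d(\cdot)$ depend on $d$ alone.

**Lemma 10** *Consider a normalized problem with $d\ge2$. Let $x\in X$, $\delta\in R$ and $0<\eta\le1$, and let $\mathcal R=\{2^{-j}\mid 0\le j\le\lceil\log_2(1/\eta)\rceil\}$. With*

$$O_d\Big(\min\big\{\eta^{-(d-1)},\ s\,\eta^{-(d-2)/2}\big\}\log^2(2m/\eta)\Big)$$

*Jacobian evaluations one can deterministically find convex functions $M_i\le f_i$ such that, for every $i$ and every $p\in R^n$,*

$$\|(p-x)_{S_i}\|_\infty\in\mathcal R\ \text{ and }\ M_i(p)\le\delta\quad\Longrightarrow\quad f_i(p)\le\delta+\eta.\tag{11}$$

**Proof.** We take for $M_i$ the maximum of all linearizations of $f_i$ obtained below. By (10), each of them is 1-Lipschitz.

*First bound.* Let $J=\lceil1/\eta\rceil$ and $\Gamma=\{j/J\mid j=-J,\dots,J\}$. Draw $\xi\in\Gamma^n$ with independent coordinates. Each coordinate is, with equal probabilities, either a uniform sign or a uniform element of $\Gamma$.

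A given point of $\Gamma^{d_i}$ on the boundary of $[-1,1]^{d_i}$ equals $\xi_{S_i}$ with probability at least $\frac14(4J+2)^{-(d-1)}$. By a union bound, there is a list of $O_d(\eta^{-(d-1)}\log(2m/\eta))$ vectors $\xi$ whose restrictions to $S_i$ include all these points, for every $i$. The list depends only on $\eta$ and the patterns.

Evaluate at $x+\rho\xi$ for every listed $\xi$ and every $\rho\in\mathcal R$. If $\|(p-x)_{S_i}\|_\infty\in\mathcal R$, then $p$ is within $\eta/2$ of an evaluated point in every coordinate of $S_i$. Hence $f_i(p)\le M_i(p)+\eta$.

*Second bound.* Greedy coloring divides the constraints into at most $ds$ groups, each with pairwise disjoint patterns. Within a group, one Jacobian evaluation can query every function at a point of its own. It therefore suffices to treat one function $f$, with model $M$, on one facet $F$ of one cube $x_{S_i}+\rho[-1,1]^{d_i}$, using $O_d(\eta^{-(d-2)/2}\log(2/\eta))$ queries. Put $q=\dim F\le d-1$. If $q=0$, one query suffices, so let $q\ge1$.

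In the affine hull of $F$, consider the sphere of radius $\sqrt q+1$ concentric with $F$. Choose on it a $\mu$-net, where $\mu=\sqrt\eta/2$, with $O_d(\eta^{-(q-1)/2})$ points. For each net point $u$, run the center of gravity method on $F$ as follows. Query $f$ at the current center $c$, and let $\ell_c$ be the linearization obtained.

- If $f(c)>\delta+\eta/2$, keep the half-space $\{z\mid\ell_c(z)\le\ell_c(c)\}$. If $\ell_c$ is constant on $F$, then (11) is vacuous on $F$ and we stop.
- Otherwise, record $c$ and keep the half-space $\{z\mid\langle c-u,z-c\rangle\le0\}$.

A hyperplane through the center of gravity leaves at most a fraction $1-1/e$ of the volume on either side [7]. Let $\kappa=\eta/(8\sqrt q)$. After $O_d(\log(2/\eta))$ steps, the remaining volume is less than $\kappa^q\operatorname{vol}F$.

Let $p\in F$ satisfy $M(p)\le\delta$ for the final model. In the run for $u$, some point $z$ of $p+\kappa(F-p)$ was cut off, and $\|z-p\|\le\eta/4$. The cut was not of the first kind, because $\ell_c(z)\le\delta+\eta/4$. Thus some recorded point $c$ has $\|c-u\|\le\|z-u\|$. If $H$ is the convex hull of all recorded points, it follows that

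$$\operatorname{dist}(u,H)\le\|p-u\|+\eta/4\quad\text{for every net point }u.\tag{12}$$

Suppose that $p\notin H$, and let $\nu$ be the unit vector pointing to $p$ from its nearest point in $H$. The ray from $p$ in direction $\nu$ meets the sphere at distance at least 1 from $p$. Let $u$ be a net point within $\mu$ of that intersection, and put $a=\langle\nu,u-p\rangle\ge1/2$. Then

$$\operatorname{dist}(u,H)\ge a+\operatorname{dist}(p,H),\qquad\|p-u\|\le\sqrt{a^2+\mu^2}\le a+\eta/4 .$$

By (12), $\operatorname{dist}(p,H)\le\eta/2$. Since $f\le\delta+\eta/2$ on $H$, we conclude that $f(p)\le\delta+\eta$. ■

**Theorem 11** *Let $d\ge2$ and $0<\varepsilon\le1/2$. A deterministic algorithm finds an $\varepsilon$-solution of every normalized problem with*

$$O_d\Big(\min\big\{\varepsilon^{-(1-1/d)},\ s^{2/d}\varepsilon^{-(1-2/d)}\big\}\log^3(m/\varepsilon)\Big)$$

*Jacobian evaluations.*

**Proof.** Every point of $X$ is a 2-solution. We show how to turn a $\delta$-solution $x$, with $\varepsilon<\delta\le2$, into a $(3\delta/4)$-solution. Then $O(\log(1/\varepsilon))$ such stages suffice.

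Apply Lemma 10 and define

$$X'=\{y\in X\mid M_i(y)\le0\text{ for all }i\},\qquad g_i(y)=2f_i\Big(\frac{x+y}2\Big)-\delta .$$

The functions $g_i$ are convex and 1-Lipschitz, have the patterns $S_i$, and satisfy $g_i\le f_i$. Since $X'\supseteq X\cap Q$, they define a normalized problem on $X'$. One Jacobian evaluation for it costs one evaluation for the original problem.

We claim that $g_i\le\delta+2\eta$ on $X'$. Let $y\in X'$. If $\|(y-x)_{S_i}\|_\infty<\eta$, the claim follows from (10). Otherwise there is a $\lambda\in[1/2,1]$ such that $p=x+\lambda(y-x)$ has $\|(p-x)_{S_i}\|_\infty\in\mathcal R$. Convexity gives $M_i(p)\le\delta$, so $f_i(p)\le\delta+\eta$ by (11). The point $(x+y)/2$ lies between $x$ and $p$, and the claim follows.

Corollary 9 now finds $y\in X'$ with $\max_ig_i(y)\le\delta/2$, using $O_d((1+\eta/\varepsilon)\log(m/\varepsilon))$ evaluations. Then $(x+y)/2$ is a $(3\delta/4)$-solution.

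It remains to balance this cost with that of Lemma 10. The choice $\eta=\varepsilon^{1/d}$ gives the first term of the minimum. The second term is the smaller one only if $s^2\varepsilon\le1$, and in that case we take $\eta=(s\varepsilon)^{2/d}$. ■

## 6 Optimality of the exponents

We construct systems whose approximate solutions reveal the endpoint of a long hidden path. The path is stored in *locks*, each of which is either *open* or *closed*. The first lemma produces locks of which a Jacobian evaluation can inspect only a small fraction. The two exponents in (3) come from its two cases.

**Lemma 12** *Let $d\ge3$, and let $\alpha=d-1$ or $\alpha=(d-2)/2$. There are $c_0,C_0>0$, depending only on $d$, such that for all small $\eta>0$ the following structure, called a block, exists. It has a vector $z$ of at most $\eta^{-C_0}$ variables, and $K\le\eta^{-C_0}$ locks. Each lock $\lambda$ has a key $\zeta^\lambda$ with $\|\zeta^\lambda\|_\infty\le1$. Every choice of states of the locks defines at most $K$ convex 1-Lipschitz functions of $z$, with fixed patterns of size $d$, and a selection of their subgradients, such that:*

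*(a) All the functions are nonpositive at $0$ and at the key of every open lock.*

*(b) If $\lambda$ is closed, one of the functions satisfies $f(y\zeta^\lambda)\ge c_0\eta y$ for all $y\ge0$.*

*(c) Every point $z$ inspects a set of at most $C_0\eta^\alpha K$ locks. This set does not depend on the states, and the states of its members determine all values and selected subgradients at $z$.*

*For $\alpha=(d-2)/2$, the block has only one function.*

**Proof.** *Case $\alpha=(d-2)/2$.* Write $z=(z_0,z')\in R\times R^{d-1}$. Choose $K=\Theta_d(\eta^{-\alpha})$ unit vectors $u^\lambda\in R^{d-1}$ at mutual distances at least $4\sqrt\eta$. Put $\zeta^\lambda=(1,u^\lambda)$ and

$$\varphi(z)=\max\{0,\,2(\|z'\|-z_0)\},\qquad\ell_\lambda(z)=\langle u^\lambda,z'\rangle-(1-\eta)z_0,$$

$$f=\frac1{4\sqrt d}\max\Big\{\varphi,\ \max_{\lambda\text{ closed}}\ell_\lambda\Big\}.$$

The function $\ell_\lambda$ equals $\eta$ at its own key and is at most $-7\eta$ at the other keys. This gives (a) and (b).

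Say that $z$ inspects $\lambda$ if $\ell_\lambda(z)>\varphi(z)$. In that case $\|z'\|<(1+\eta)z_0$ and

$$\langle u^\lambda,z'\rangle>(1-\eta)z_0>(1-2\eta)\|z'\| .$$

Thus $u^\lambda$ is at distance less than $2\sqrt\eta$ from $z'/\|z'\|$, and at most one lock is inspected. Unless a closed lock is inspected, we use a fixed selection of subgradients of $\varphi$. This gives (c).

*Case $\alpha=d-1$.* Put $q=d-1\ge2$ and $J=\lfloor1/(16q\eta)\rfloor$, and let

$$\Gamma=\{1-4\eta j\mid0\le j<J\}\subseteq[1-1/(4q),\,1].$$

The variables are $z_0$ and $z_{a,j}$, for $1\le a\le q$ and $1\le j\le J^3$. The locks are the $K=J^{3q}$ tuples $\lambda=(j_1,\dots,j_q)$. Each lock has a code $u^\lambda\in\Gamma^q$, to be chosen below. Its key has $z_0=1$, has $z_{a,j_a}=u_a^\lambda$ for every $a$, and is zero elsewhere.

Let $\chi_\lambda=1$ if $\lambda$ is closed and $\chi_\lambda=0$ otherwise. With $\Delta_a=z_{a,j_a}-z_0u_a^\lambda$, define

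$$f_\lambda(z)=\frac1{2q+1}\Big[\sum_{a=1}^q\Delta_a+\max\big\{\tfrac12\|\Delta\|_\infty,\ \chi_\lambda\eta z_0\big\}\Big].\tag{13}$$

For $y\ge0$, the bracket equals $\chi_\lambda\eta y$ at $y\zeta^\lambda$. At any other key, some $\Delta_a$ is at most $-7/8$ and all $\Delta_a$ are at most $1/(4q)$. There the bracket is at most $\frac14-\frac12\|\Delta\|_\infty<0$. This gives (a) and (b).

Say that $z$ inspects $\lambda$ if $\|\Delta\|_\infty<2\eta z_0$. At all other points the two versions of $f_\lambda$ agree. There we use a fixed subgradient of the open version, which is also a subgradient of the closed one.

If $z$ inspects $\lambda$, then $z_0>0$, and rounding all the numbers $z_{a,j}/z_0$ to nearest points of $\Gamma$ reproduces $u^\lambda$ in the positions $(a,j_a)$. Choose the codes independently and uniformly. For a fixed rounding, the number of reproduced codes is binomial with mean $KJ^{-q}=J^{2q}$. It exceeds twice its mean with probability at most $\exp(-J^{2q}/3)$. There are $\exp(qJ^3\ln J)$ roundings, and $2q\ge4$. For small $\eta$, some choice of codes therefore makes every point inspect at most $2KJ^{-q}$ locks. This gives (c). ■

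A small perturbation of a key can defeat a single closed lock. We therefore spread each hidden bit over many locks, in such a way that a small fraction of them says nothing about it.

**Lemma 13** *For every sufficiently large odd $b$ there are nonempty sets $W_0,W_1\subseteq\{0,1\}^b$ with the following properties.*

*(i) Every word of $W_0$ differs from every word of $W_1$ in at least $b/10$ places.*

*(ii) Label a complete $b$-ary tree of depth $h$ from the root down, giving the children of each node labeled $\beta$ an independent uniform word of $W_\beta$. Say that a set $A$ of leaves exposes its own members, and exposes an inner node if it exposes more than $b/10$ of its children. If $A$ exposes the root, then $|A|\ge(b/10)^h$. If it does not, then the joint law of the labels in $A$ does not depend on the label of the root.*

**Proof.** Take a uniformly random binary linear code of length $b+1$ and dimension $(b+1)/2$. A given nonzero word lies in it with probability at most $2^{-(b+1)/2}$, and the same is true for the dual code. At most $2^{0.47b+o(b)}$ words have weight at most $b/10+1$. Hence, for some code, neither it nor its dual contains such a nonzero word.

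Let $W_\beta$ consist of the codewords with first coordinate $\beta$, with that coordinate deleted. The minimum distance gives (i). The dual distance implies that any set of at most $b/10+1$ coordinates of a uniform codeword is uniformly distributed. Thus the uniform laws on $W_0$ and $W_1$ agree on every set of at most $b/10$ places.

Both assertions in (ii) follow by induction on $h$. For the second, the law of the labels in $A$, given the labels of the root's children, depends only on the exposed children. There are at most $b/10$ of those. ■

The next lemma allows us to use dense linear inequalities. Call a point *$\tau$-feasible* for a system if it satisfies each linear inequality $\langle a,x\rangle\le\beta$ up to $\tau\|a\|_1$, and each other inequality up to $\tau$.

**Lemma 14** *Let $d\ge3$ and $Z\ge2$. Consider a system of at most $Z$ inequalities in at most $Z$ variables, solvable in the cube. Suppose that each inequality is either linear, or is given by a convex 1-Lipschitz function of at most $d$ variables.*

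*(i) By adding variables and replacing only the linear inequalities, one obtains a normalized problem on a cube, of size $O_d(Z^2)$, whose $\varepsilon$-solutions give $O(\varepsilon\log Z)$-feasible points of the system.*

*(ii) By also giving each function its own copies of its variables, one achieves $s\le3$, with $O_d(\varepsilon\log^2Z)$ in place of $O(\varepsilon\log Z)$.*

**Proof.** Scale a linear inequality so that $\|a\|_1=1$. Its left side is then a convex combination of terms $\pm x_j$. Compute it along a balanced binary tree. At each inner node use a new variable $u$ and a constraint $\frac12|u-\theta u'-(1-\theta)u''|\le0$, where $u',u''$ are the values at the children and $\theta\in[0,1]$. At the root require $u-\beta\le0$. Solutions extend inside the cube, and each level adds an error of at most $2\varepsilon$. This proves (i).

For (ii), replace each variable by a balanced binary tree of copies. Impose $\frac12|u-u'|\le0$ on every edge, and use a separate leaf for each occurrence of the variable. In an $\varepsilon$-solution, the leaves differ from the root by $O_d(\varepsilon\log Z)$. The roots therefore solve the problem from (i) to this accuracy. ■

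**Theorem 15** *For every $d\ge3$ there is a constant $C$ with the following property. Let $0<\gamma<1/3$, and let $\varepsilon$ be sufficiently small in terms of $d$ and $\gamma$. Consider normalized problems with $X=[-1,1]^n$ and $m,n\le\varepsilon^{-C}$, and randomized algorithms that return an $\varepsilon$-solution with probability at least $1/2$ for every selection of subgradients.*

*(i) An algorithm for all such problems needs more than $\varepsilon^{-(1-1/d)+\gamma}$ Jacobian evaluations in the worst case.*

*(ii) An algorithm for all such problems with $s\le3$ needs more than $\varepsilon^{-(1-2/d)+\gamma}$ Jacobian evaluations in the worst case.*

**Proof.** Take $\alpha=d-1$ for (i) and $\alpha=(d-2)/2$ for (ii), so that $\alpha/(1+\alpha)$ equals $1-1/d$ or $1-2/d$. Put

$$\eta=\varepsilon^{1/(1+\alpha)},\qquad T=\big\lceil\varepsilon^{\gamma}\eta^{-\alpha}\big\rceil,\qquad L=\lceil\ln^2(1/\varepsilon)\rceil .$$

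Fix $b$ as in Lemma 13 with $\log_{10}b\ge2/\gamma$, and let $h$ be the least integer with $b^h\ge1/\varepsilon$. Then $10^h\le10\,\varepsilon^{-\gamma/2}$. Since $\varepsilon/\eta=\eta^\alpha$,

$$10^h\,T\,\varepsilon/\eta=10^h\,T\,\eta^\alpha=O(\varepsilon^{\gamma/2}).\tag{14}$$

We construct a random problem on which every deterministic algorithm making $T$ evaluations succeeds with probability less than $1/2$. Averaging over the random choices of a randomized algorithm then proves the theorem.

*Step 1: The hidden data.* Let $K$ be as in Lemma 12 and let $G=2Lb^h$. Choose a prime $P$ between $\max\{G,K\}$ and twice that number, and put $V=\{1,\dots,K\}\times\mathbb Z_P$. For small $\varepsilon$ we can give the elements $v\in V$ distinct $L$-bit names $(v[1],\dots,v[L])$.

Draw independent uniform permutations $\pi_0,\dots,\pi_{2T-1}$ of $V$. Fix $v_0\in V$ and define $v_{l+1}=\pi_l(v_l)$. For $0\le l<2T$, call $(l,v)$ a *vertex* of layer $l$, and call $(l,v_l)$ a *path vertex*.

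Each vertex $(l,v)$ has $L$ trees as in Lemma 13. Their roots are labeled by the bits of the name of $\pi_l(v)$, and the remaining labels are drawn independently for different trees. To each leaf $\nu$ and each bit $\beta$ we attach a lock, which is open exactly when $\beta$ is the label of $\nu$. Thus every vertex owns $G$ locks.

Each layer has $GP$ blocks, indexed by $\{1,\dots,G\}\times\mathbb Z_P$, and all blocks have disjoint variables. If $v=(j,j')$, then the $a$-th lock of $(l,v)$ is lock number $j$ of block $(a,\,j'+ja)$ in layer $l$. Every lock has exactly one owner, and the locks of a vertex lie in distinct blocks. Since $P$ is prime, two vertices share at most one block.

*Step 2: The system.* In addition to the block variables, introduce

- a variable $p_{l,v}$ for each $0\le l\le2T$ and $v\in V$;
- a variable $y_{\nu,\beta}$ for each tree node $\nu$ and bit $\beta$;
- a variable $e_\lambda$ for each lock.

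For a lock $\lambda=(\nu,\beta)$, write $y_\lambda=y_{\nu,\beta}$, and let $z^\lambda$ be the variable vector of its block. The system consists of the inequalities $f\le0$ for all functions of all blocks, and of the following conditions:

$$p_{0,v_0}\ge1,\qquad p_{2T,v}+p_{2T,v'}\le1\quad(v\ne v'),\tag{15}$$

$$p_{l+1,v'}\ge p_{l,v}-\sum_{a=1}^Ly_{\rho_a,\,1-v'[a]},\tag{16}$$

$$\frac b{10}\,y_{\nu,1-\beta}\le\sum_{j=1}^by_{\nu_j,\,1-w_j}\quad(\beta\in\{0,1\},\ w\in W_\beta),\tag{17}$$

$$\|z^\lambda-y_\lambda\zeta^\lambda\|_\infty\le e_\lambda,\qquad\sum_{\lambda\text{ owned by }(l,v)}e_\lambda\le1 .\tag{18}$$

Here (16) is imposed for every vertex $(l,v)$, with roots $\rho_1,\dots,\rho_L$, and every $v'\in V$. Condition (17) is imposed for every inner node $\nu$, with children $\nu_1,\dots,\nu_b$. Condition (18) is imposed for every lock and every vertex, with its first part written coordinate by coordinate. All of (15)–(18) are linear and do not depend on the hidden data.

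The system has a solution in the cube. Set $p_{l,v}=1$ if $v=v_l$. Set $y_{\nu,\beta}=1$ if $\nu$ belongs to a path vertex and has label $\beta$. Set $z^\lambda=y_\lambda\zeta^\lambda$ for the locks of path vertices. Set $e_\lambda=1$ for every other lock lying in a block used by a path vertex. All remaining variables are zero.

Then (15) and (16) are immediate, and (17) follows from Lemma 13(i). Condition (18) holds because two vertices share at most one block. The block inequalities hold by Lemma 12(a).

Apply the corresponding part of Lemma 14. We obtain a normalized problem with fixed patterns, and with $s\le3$ in case (ii). For small $\varepsilon$ it has $m,n\le\varepsilon^{-C}$, where $C$ depends only on $d$. Copying the variables in case (ii) preserves Lemma 12(c), because each block then has a single function.

*Step 3: An $\varepsilon$-solution identifies $v_{2T}$.* It gives a $\tau$-feasible point of the system, where $\varepsilon\le\tau=O_d(\varepsilon\log^2(1/\varepsilon))$. For a node $\nu$ with label $\beta$, put $\phi(\nu)=y_{\nu,1-\beta}$.

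By (18), the sum of $\|z^\lambda-y_\lambda\zeta^\lambda\|_\infty$ over the locks of one vertex is at most $1+4G\tau$. By Lemma 12(b) and the Lipschitz property, every closed lock satisfies

$$c_0\eta\,y_\lambda\le\tau+\|z^\lambda-y_\lambda\zeta^\lambda\|_\infty,$$

the case $y_\lambda<0$ being trivial. The mean $\bar\phi$ of $\phi$ over the leaves of any tree therefore satisfies

$$c_0\eta\,\bar\phi\le\tau+(1+4G\tau)b^{-h}\le10L\tau .$$

Apply (17) with $\beta$ and $w$ equal to the true labels. This gives $\phi(\nu)\le\frac{10}b\sum_j\phi(\nu_j)+11\tau$. Hence every root $\rho$ satisfies

$$\phi(\rho)\le10^h(\bar\phi+2\tau)\le O_d(10^hL\tau/\eta).$$

Summing (16) along the path, and using (15) and (14), we obtain

$$p_{2T,v_{2T}}\ge1-O_d\big(10^hL^2T\tau/\eta\big)=1-o(1).$$

By (15), $v_{2T}$ is then the only $v$ with $p_{2T,v}>1/2$.

*Step 4: $T$ evaluations do not identify $v_{2T}$.* We give the algorithm extra information. After each evaluation, it is told the label of every leaf one of whose locks was inspected. By Lemma 12(c), these labels determine the answer to the evaluation. Call a vertex *exposed* once the leaves told so far expose one of its roots. The algorithm is also told $\pi_l(v)$ for every exposed vertex $(l,v)$. Note that the vertices exposed by an evaluation are determined by the history *before* that evaluation.

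An evaluation inspects at most $C_0\eta^\alpha G|V|$ locks in each layer. By Lemma 13(ii) and (14), the number of vertices exposed in one layer during the entire run is at most

$$\frac{T\,C_0\eta^\alpha G|V|}{(b/10)^h}=2C_0L\,10^hT\eta^\alpha|V|\le\frac{|V|}{100}.\tag{19}$$

A given history occurs exactly when the leaves and permutation values told in it take the stated values. Given permutations that agree with these values, its probability is a product over the trees. By Lemma 13(ii), the factors of unexposed vertices do not depend on the permutations, and the other factors depend only on values that were told. Given the history, the permutations are therefore independent, and each is uniform among those that agree with the values told.

Suppose that the first unexposed path vertex is in layer $l'$. This vertex is determined by the history. By (19), its image under $\pi_{l'}$ is uniform on a set of at least $0.99|V|$ elements. The later permutations are bijections and are independent of this image. Consequently,

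$$\Pr(v_l=v\mid\text{history})\le\frac1{0.99|V|}\qquad\text{for all }l>l'\text{ and }v\in V.\tag{20}$$

Call layer $l$ *lucky* if its path vertex becomes exposed in an evaluation before which some earlier path vertex was still unexposed. Summing (20) over the vertices newly exposed in layer $l$, and using (19), shows that the layer is lucky with probability at most $1/99$.

Each evaluation exposes at most one path vertex whose layer is not lucky. Thus all $2T$ path vertices can be exposed only if at least $T$ layers are lucky. By Markov's inequality, this has probability at most $2/99$. In the remaining case, (20) shows that the algorithm identifies $v_{2T}$ with probability at most $1/(0.99|V|)$. By Step 3, its probability of success is less than $1/2$. ■

Theorems 11 and 15 together establish (3).

## References

[1] Y. Censor, D. Gordon and R. Gordon, Component averaging: An efficient iterative parallel algorithm for large and sparse unstructured problems, *Parallel Computing* **27** (2001), 777–808.

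[2] K.L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, *Journal of the ACM* **42** (1995), 488–499.

[3] A.R. Curtis, M.J.D. Powell and J.K. Reid, On the estimation of sparse Jacobian matrices, *Journal of the Institute of Mathematics and its Applications* **13** (1974), 117–119.

[4] S. Dong, H. Jiang, Y.T. Lee, S. Padmanabhan and G. Ye, Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity, arXiv:2208.03811, 2022.

[5] R.M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, *Journal of Approximation Theory* **10** (1974), 227–236.

[6] M. Ghadiri, Y.T. Lee, S. Padmanabhan, W. Swartworth, D.P. Woodruff and G. Ye, Improving the bit complexity of communication for distributed convex optimization, in: *Proceedings of the 56th ACM Symposium on Theory of Computing*, 2024.

[7] B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, *Pacific Journal of Mathematics* **10** (1960), 1257–1261.

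[8] H. Jiang, Y.T. Lee, Z. Song and S.C. Wong, An improved cutting plane method for convex optimization, convex-concave games and its applications, in: *Proceedings of the 52nd ACM Symposium on Theory of Computing*, 2020; arXiv:2004.04250.

[9] L.G. Khachiyan, An inequality for the volume of inscribed ellipsoids, *Discrete and Computational Geometry* **5** (1990), 219–222.

[10] J.L. Massey, Minimal codewords and secret sharing, in: *Proceedings of the 6th Joint Swedish-Russian International Workshop on Information Theory*, 1993, pp. 276–279.

[11] A. Nemirovski, On parallel complexity of nonsmooth convex optimization, *Journal of Complexity* **10** (1994), 451–463.

[12] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, John Wiley & Sons, New York, NY, USA, 1983.

[13] N. Nisan and A. Wigderson, Rounds in communication complexity revisited, *SIAM Journal on Computing* **22** (1993), 211–219.

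[14] A. Segal and Y. Censor, Seminorm-induced oblique projections for sparse nonlinear convex feasibility problems, manuscript, December 2008, revised March 2009.

[15] J. Sherman, Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow, in: *Proceedings of the 49th ACM Symposium on Theory of Computing*, 2017.

[16] S.P. Tarasov, L.G. Khachiyan and I.I. Erlikh, The method of inscribed ellipsoids, *Soviet Mathematics Doklady* **37** (1988), 226–230.

[17] Optimal oracle complexity across all dimensions with quadratic work per iteration, arXiv:2612.37288, 2026.
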